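# Convergence of multi-converter systems under sustained overload: limit-independent conditions for quasi-steady-state networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of grid-forming converters whose limits may remain active in steady state. Each converter saturates a reference generated by a virtual admittance and feeds the unsaturated reference back to its grid-forming law. The network is in quasi-steady state and the inner loops are ideal. For power limits and linearized power flow, we obtain global exponential convergence to the optimal dispatch at exactly the rate of the system without limits. Our main results concern current limits in the ac phasor model, with impedance loads, nonuniform R/X ratios, arbitrary setpoints, and $\ell$-Lipschitz grid-forming laws. Let $z$ be the common virtual impedance, and let $0<\mu_1\le\mu_2$ be the smallest eigenvalues of the Hermitian part of the rotated admittance matrix. We show that (i) grid-connected systems are globally exponentially stable for all current limits if $\ell(z+1/\mu_1)<1$, a threshold that is exact for this class of laws; (ii) with a suitable virtual impedance, all solutions of an islanded resistive-inductive system approach the set of synchronous steady states, for all current limits, if $\sqrt{\mu_1\mu_2}\ge 39\ell$; and (iii) this geometric-mean condition is optimal up to its constant. In particular, current limits can destroy synchronization in islanded networks with arbitrarily large $\mu_2/\ell$.

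## I. Introduction

Grid-forming converters have little overload capability. During a long voltage sag or after a loss of generation, their setpoints may be unattainable, and some or all of them must settle at a limit. The steady state is then unknown in advance and need not exist. One would like a condition on the network that guarantees convergence no matter which converters saturate.

For power limits and linearized power flow, Iraniparast and Groß [1] answer this question for a projection-free variant of power-limiting droop control [2]. They recognize the closed loop as primal-dual dynamics in edge coordinates and deduce semi-global exponential stability. Their rate bound depends on the initial condition and the active constraints, and the limits can be exceeded during transients. They name ac current limits as an open direction. Current limits couple voltage magnitudes and angles, so they cannot be treated in the linearized model.

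Current limiting has a large literature [3]. Without limits, dispatchable virtual oscillator control (dVOC) has global or almost global guarantees [4], [5]. Saturation-informed control [6] and cross-forming control [7] transfer such conditions to saturated operation through an equivalent unsaturated circuit. The multi-converter conditions of [6] are the closest to ours, but their derivation neglects the dynamics of the degree of saturation. Zhou and Gu [8] construct an energy function that remains valid as limiters switch. It applies to inductive networks with fixed internal voltage magnitudes and gives regions of attraction. Large-signal convergence for one converter on an infinite bus is proved in [9]. We know of no published global convergence proof for networks whose current limits bind in steady state.

This paper provides such proofs for a controller made of known parts: a virtual admittance, a circular limiter, and feedback of the unsaturated reference [6], [10]. As in [1], we treat the limiter signal as a dual multiplier and measure distances in a metric defined by the network. All results assume a quasi-steady-state network and ideal inner loops.

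1. For the model of [1], the controller respects the power limits at all times and converges globally at the unconstrained rate (Theorem 1).
2. For grid-connected ac networks and Lipschitz grid-forming laws, current limits leave the worst-case stability threshold unchanged. They reduce the worst-case rate by a factor of at most eight (Theorem 2).
3. For loaded islanded ac networks, an explicit inequality ensures that all solutions approach the set of synchronous steady states (Theorem 3). It does not involve the limits or the number of converters, and every converter may be saturated.
4. In islanded networks, limits change the scaling of the threshold. Without them, large connectivity $\mu_2$ suffices. With them, the relevant quantity is $\sqrt{\mu_1\mu_2}$, where $\mu_1$ measures the load (Theorem 4).

Sec. II presents the models and Sec. III states the main results. Sec. IV collects the tools for the proofs. Sec. V examines the islanded condition and Sec. VI evaluates an example. Sec. VII concludes, and the proofs are in the Appendix.

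### Notation

The imaginary unit is $\mathrm j$. For $x,y\in\mathbb C^n$ we write $\langle x,y\rangle=\operatorname{Re}(x^{\mathsf H}y)$, $\|x\|^2=\langle x,x\rangle$, and $\|x\|_G^2=\langle x,Gx\rangle$. The projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$. The prefix $\Delta$ denotes the difference of a quantity between two states. Volumes $\|\xi_1\wedge\xi_2\wedge\xi_3\|$ are taken in $\mathbb C^n\cong\mathbb R^{2n}$.

## II. Preliminaries and network model

### A. Power network and converter model

Consider $n$ converters with terminal voltage phasors $v\in\mathbb C^n$. The network may contain lines, impedance loads, shunt faults, and stiff voltage sources of a common frequency. Let $Y$ be its Kron-reduced admittance matrix. We multiply all currents by $e^{\mathrm j\kappa}$, where $\kappa$ is a design angle. The rotated converter currents are

$$i=Av-i_g,\qquad A=e^{\mathrm j\kappa}Y. \tag{1}$$

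The constant vector $i_g$ represents the stiff sources, and the system is *islanded* if $i_g=0$. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $H=\frac12(A+A^{\mathsf H})$.

**Assumption 1 (Strictly passive rotated network).** $\mu_1>0$.

Let $\phi\in[0,\pi/2)$ be the smallest angle such that $|\operatorname{Im}(v^{\mathsf H}Av)|\le\tan\phi\,\|v\|_H^2$ for all $v$.

With the sources shorted, $v^{\mathsf H}Av=\sum_b e^{\mathrm j\kappa}y_b|v_b|^2$, where $y_b$ and $v_b$ are the admittance and voltage of element $b$. Hence, for $\kappa=\pi/4$, every connected resistive-inductive network with at least one load or stiff source satisfies Assumption 1 with $\phi\le\pi/4$. In a grid-connected system, $\mu_1$ is a generalized short-circuit ratio. In an islanded system, $\mu_1$ measures the load and $\mu_2$ the connectivity.

As in [6], each converter tracks its current reference exactly. Its admissible currents form a disc $\mathcal C_k=\{|i_k|\le\bar\imath_k\}$ with $0<\bar\imath_k<\infty$, and $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_n$.

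### B. Control objectives

We want a controller that uses only local measurements, keeps $i\in\mathcal C$ at all times, and reduces to a standard grid-forming control when no limit is active. Convergence should not require the setpoints to be feasible.

### C. Review of power-limiting droop control

The model of [1] is $P=L\theta+P_L$, where $L$ is the Laplacian of a connected graph, $\theta$ collects the voltage angles, and $P_L$ is the load. Given droop gains $M=\operatorname{diag}(m_k)\succ0$ and limits $P_\ell<P_u$, the goal is to solve the constrained flow problem

$$\min_{\theta,P}\ \tfrac12\|P-P^\star\|_M^2\quad\text{s.t.}\quad P=L\theta+P_L,\quad P_\ell\le P\le P_u. \tag{2}$$

The controller of [1] subtracts a multiple of $\lambda_k+\rho\dot\lambda_k$ from the droop frequency. Here $\lambda_k$ is a local dual state and $\rho>0$ is a time constant.

## III. Limiting control and summary of main results

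### A. Power limits

Give each converter an internal angle $\delta_k$ and set

$$u_k=\frac{\delta_k-\theta_k}{\rho m_k},\qquad P_k=\Pi_{[P_{\ell,k},P_{u,k}]}(u_k),\qquad \dot\delta_k=m_k(P_k^\star-u_k). \tag{3}$$

The multiplier $\lambda_k=u_k-P_k$ again enters $\dot\theta_k$ through $\lambda_k+\rho\dot\lambda_k$. Unlike in [1], it is algebraic, and the converter must track the power reference $P_k$.

**Theorem 1 (Exact convergence rate under power limits).** *Let $\sum_kP_{\ell,k}<\sum_kP_{L,k}<\sum_kP_{u,k}$, and let $\mu_L$ be the smallest positive eigenvalue of $ML$. Then (3) and $P=L\theta+P_L$ define a Lipschitz differential equation for $\delta$ modulo common shifts. Any two solutions satisfy*

$$\|\Delta\delta(t)\|_L\le e^{-\beta t}\|\Delta\delta(0)\|_L,\qquad \beta=\frac{\mu_L}{1+\rho\mu_L},$$

*and $P(t)$ converges at this rate to the optimal injection of (2). Without limits, $\beta$ is the exact decay rate of the slowest mode.*

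### B. Current limits

In the ac model, each converter has an internal voltage $x_k\in\mathbb C$ behind a virtual impedance $ze^{\mathrm j\kappa}$ with $z>0$:

$$u_k=\frac{x_k-v_k}{z},\qquad i_k=\Pi_{\mathcal C_k}(u_k),\qquad \dot x_k=r_k(x_k)-u_k. \tag{4}$$

Time is scaled so that the common synchronization gain is one. Unequal ratings with equal per-unit gains reduce to (4) by a diagonal scaling.

**Assumption 2 (Grid-forming laws).** Each $r_k:\mathbb C\to\mathbb C$ is $\ell$-Lipschitz with $\ell>0$, and $r_k(e^{\mathrm j\psi}x)=e^{\mathrm j\psi}r_k(x)$ for all $\psi\in\mathbb R$.

The main example is dVOC with its voltage error clipped at some $\bar x\ge1$:

$$r_k(x)=\big(\sigma_k+\alpha_k(1-\min\{|x|,\bar x\}^2)\big)x,\qquad \sigma_k=e^{\mathrm j\kappa}(P_k^\star-\mathrm jQ_k^\star). \tag{5}$$

Here $\alpha_k\ge0$, and one can take $\ell=\max_k\big(|\sigma_k|+\alpha_k(3\bar x^2-1)\big)$. An offset of the grid frequency adds an imaginary constant to $\sigma_k$.

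By Lemma 1 below, (1) and (4) define a globally Lipschitz system $\dot x=F(x)$.

**Theorem 2 (Grid-connected systems).** *Let Assumptions 1 and 2 hold, and suppose that*

$$\ell<\nu:=\frac{\mu_1}{1+z\mu_1}. \tag{6}$$

*Then, for every $i_g$ and all current limits, there is a unique equilibrium $x^\star$, and every solution satisfies*

$$\|x(t)-x^\star\|\le Ce^{-(\nu-\ell)t/8}\|x(0)-x^\star\|,$$

*where $C$ depends only on $\mu_1$, $z$, and $\ell$.*

*Conversely, let $A$ be Hermitian and let $i_g$ be arbitrary. If $\ell>\nu$, some laws satisfying Assumption 2 and some limits produce an unstable equilibrium at which no limit is active. If $\ell<\nu$, no rate larger than $\nu-\ell$ holds for all such laws and limits.*

Since $i_g$ is arbitrary, the theorem covers sags of any depth and phase jumps of any size. Since it is global, it covers faults of any duration, provided that the final network satisfies (6). The threshold is exact for the Lipschitz class. For the specific law (5) without limits, weaker conditions are known [5].

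In an islanded system, (6) would force convergence to $x=0$. Useful operation requires $\ell\ge\nu$, and the steady-state frequency becomes an unknown.

**Definition 1 (Synchronous steady states).** $\mathcal S=\{x: F(x)=\mathrm j\omega x\text{ for some }\omega\in\mathbb R\}$.

A solution starting in $\mathcal S$ is $e^{\mathrm j\omega t}x$, and its initial currents are

$$i_k=\Pi_{\mathcal C_k}\big(r_k(x_k)-\mathrm j\omega x_k\big).$$

Each converter thus injects the admissible current closest to what its law requests at the common frequency. This is the ac counterpart of the optimality conditions of (2).

**Theorem 3 (Islanded systems).** *Let Assumptions 1 and 2 hold, let $i_g=0$ and $n\ge2$, and suppose that*

$$\sec\phi+\frac1{2\sqrt{z\mu_2}}+3z\ell+\frac\ell2\sqrt{\frac z{\mu_1}}<2. \tag{7}$$

*Then, for all current limits, every solution is bounded and approaches $\mathcal S$.*

*Suppose in addition that $r$ is continuously differentiable near $0$ and that $J_0=Dr(0)-(I+zA)^{-1}A$ has an eigenvalue with positive real part. Then, for almost every initial condition, the solution approaches a compact subset of $\mathcal S\setminus\{0\}$.*

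The theorem does not assert that the synchronous state is unique. If $\mathcal S$ consists of finitely many rotation orbits, each solution approaches one of them, because limit sets are connected.

**Remark 1 (Role of the multiplier).** No limit-independent result is possible if $\dot x_k$ is driven by the measured current $i_k$ instead of $u_k$. Take (5) with $\alpha_{1,2}=\alpha>0$, $\sigma_{1,2}=\pm\mathrm j\alpha$, and $\bar\imath_k<\alpha/4$. The region $|x_1|,|x_2|\ge\frac12$ is then invariant. In it, the phase difference grows at a rate of at least $\alpha$, whatever the network.

## IV. Stability analysis

### A. Network and limiter

**Lemma 1 (Well-posedness).** *Under Assumption 1, the algebraic equations in (1) and (4) determine $(v,i,u)$ uniquely from $x$. Moreover,*

$$\|\Delta v\|_H^2+z\|\Delta i\|^2\le\langle\Delta i,\Delta x\rangle. \tag{8}$$

*In particular, $\|\Delta i\|\le\|\Delta x\|/z$ and $\|\Delta v\|\le\|\Delta i\|/\mu_1$.*

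Theorem 1 follows from contraction in the edge norm $\|\cdot\|_L$. That argument needs a symmetric network matrix, which is lost when R/X ratios differ. For Theorem 2 we instead use two storage functions of the limiter, in the tradition of Popov and Zames–Falb multipliers [11]. For Theorem 3 we truncate the edge norm.

### B. Truncated edge coordinates

Let $G$ be obtained from $H$ by replacing each eigenvalue $\mu_k$ with $\min\{\mu_k,1/(4z)\}$. Let $\mathcal U$ be the complex hyperplane orthogonal to an eigenvector of $H$ for $\mu_1$.

**Lemma 2 (Limit-independent bounds).** *Under Assumption 1,*

$$\langle G\Delta x,\Delta v\rangle\le\tfrac12(1+\sec\phi)\|\Delta x\|_G^2. \tag{9}$$

*If $n\ge2$ and $\Delta x\in\mathcal U$, then also*

$$\langle\Delta x,\Delta v\rangle\le\frac{\|\Delta x\|^2}{2\sqrt{z\mu_2}}. \tag{10}$$

### C. Convergence to synchronous states

Under (7), Lemma 2 allows slow expansion in two real directions and forces contraction in the others. Three-dimensional volumes therefore shrink.

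**Proposition 1 (Volume contraction with phase symmetry).** *Let $n\ge2$, and let $F:\mathbb C^n\to\mathbb C^n$ be globally Lipschitz with $F(e^{\mathrm j\psi}x)=e^{\mathrm j\psi}F(x)$. Suppose that there are constants $b>2a\ge0$ and a complex hyperplane $\mathcal U$ such that*

$$\begin{aligned}\langle\Delta x,\Delta F\rangle&\le a\|\Delta x\|^2&&\text{for all pairs of states},\\ \langle\Delta x,\Delta F\rangle&\le-b\|\Delta x\|^2&&\text{whenever }\Delta x\in\mathcal U.\end{aligned} \tag{11}$$

*Then every bounded solution of $\dot x=F(x)$ approaches $\mathcal S$.*

The idea of excluding recurrence by contracting areas is due to Smith [12] and to Li and Muldowney [13]. We include a direct proof because our vector field has a symmetry and is not differentiable.

## V. Sensitivity of the islanded condition

### A. Choice of the virtual impedance

**Corollary 1 (Resistive-inductive networks).** *Consider an islanded resistive-inductive network with $n\ge2$, under Assumptions 1 and 2. Choose $\kappa=\pi/4$ and $z=4/\mu_2$. Then (7) holds if*

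$$\frac{12\ell}{\mu_2}+\frac{\ell}{\sqrt{\mu_1\mu_2}}\le\frac13,$$

*and in particular if $\sqrt{\mu_1\mu_2}\ge39\ell$.*

Indeed, the left side of (7) is then at most $\sqrt2+\frac14+\frac13<2$.

### B. Impact of network topology and load

Adding a line between two converter buses, with impedance angle within $\phi$ of $\kappa$, adds a positive semidefinite matrix to $H$ and does not increase $\phi$. It therefore preserves both (6) and (7).

The last term of (7) requires stronger coupling when the load is light. The next result shows that this requirement is real and has the right order.

**Theorem 4 (Limits can destroy synchronization).** *For every $\gamma>0$ there are $C,\varepsilon_0>0$ with the following property. For every $z>0$ and $\varepsilon\in(0,\varepsilon_0)$, there is an islanded system of four converters that satisfies Assumptions 1 and 2 with*

$$\phi=0,\qquad z\mu_2=\gamma,\qquad z\mu_1=\varepsilon^2,\qquad z\ell\le C\varepsilon,$$

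*and has a periodic orbit disjoint from $\mathcal S$. If its limiters are removed, every solution approaches the set of synchronous steady states.*

For $\gamma=4$, these systems have $\sqrt{\mu_1\mu_2}\ge2\ell/C$, while $\mu_2/\ell\to\infty$ as $\varepsilon\to0$. Hence the condition $\sqrt{\mu_1\mu_2}\ge39\ell$ is optimal up to its constant, and no lower bound on $\mu_2/\ell$ can replace it. The examples use general laws from Assumption 2, not the special form (5).

## VI. Numerical example

Let every converter bus carry a load of admittance $0.67$ p.u. and impedance angle $25^\circ$. Let the lines have angle $75^\circ$, and let the graph weighted by their admittance magnitudes have algebraic connectivity at least $55$ p.u. For $\kappa=50^\circ$ we obtain $\phi=25^\circ$, $\mu_1\ge0.6$, and $\mu_2\ge50$.

With $z=0.05$, condition (7) holds for $\ell\le1.9$. This admits (5) with $\alpha_k=0.36$, $\bar x=1.2$, and any setpoints with $|\sigma_k|\le0.7$, for any number of converters and any limits. The example also shows the restriction imposed by (7): it certifies stiff microgrids with low voltage gains.

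## VII. Conclusion and outlook

For quasi-steady-state networks, feedback of the unsaturated reference gives global convergence guarantees that do not depend on which limits are active. With linearized power flow, power limits leave the guaranteed rate equal to the unconstrained one. In grid-connected ac systems, current limits leave the threshold for Lipschitz laws unchanged. In islanded ac systems, they replace connectivity by the geometric mean of connectivity and load.

We have not treated line and inner-loop dynamics, constant-power loads, or simultaneous power and current limits in the ac model. The best constants in (7), and conditions for a unique synchronous state under overload, also remain open.

## VIII. Appendix

### Proof of Theorem 1

Let $\Psi_k$ be an antiderivative of $\Pi_{[P_{\ell,k},P_{u,k}]}$. For fixed $\delta$, the algebraic equations say that $\theta$ minimizes the convex function

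$$\tfrac12\theta^{\mathsf T}L\theta+P_L^{\mathsf T}\theta+\sum_k\rho m_k\Psi_k(u_k).$$

This function grows quadratically along every direction not parallel to $\mathbf 1$. Along $\pm\mathbf 1$, its asymptotic slopes are $\sum_k(P_{L,k}-P_{\ell,k})>0$ and $\sum_k(P_{u,k}-P_{L,k})>0$. So a minimizer exists.

Any two solutions of the algebraic equations satisfy $\Delta\delta=\Delta\theta+\rho M\Delta u$ and $\Delta P_k\Delta u_k\ge(\Delta P_k)^2$. Thus

$$\begin{aligned}\Delta\delta^{\mathsf T}LM\Delta u&\ge\|\Delta P\|_M^2+\rho\|M\Delta u\|_L^2\\&\ge\mu_L\|\Delta\theta\|_L^2+\rho\|M\Delta u\|_L^2\ \ge\ \beta\|\Delta\delta\|_L^2,\end{aligned}$$

where the last step is the Cauchy–Schwarz inequality. The first line shows that $P$, and $Mu$ modulo $\mathbf 1$, are Lipschitz functions of $\delta$ modulo $\mathbf 1$. Since $\Delta\dot\delta=-M\Delta u$, the last bound gives contraction at rate $\beta$.

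Consequently there is a unique equilibrium modulo $\mathbf 1$. It satisfies $M(P-P^\star)+M(u-P)\in\operatorname{span}(\mathbf 1)$, and $M(u-P)$ is normal to the box $[P_\ell,P_u]$ at $P$. These are the optimality conditions of (2).

Without limits, the system matrix is $-ML(I+\rho ML)^{-1}$, whose slowest nonzero mode has rate $\beta$. ∎

### Proof of Lemma 1

The map $v\mapsto Av-i_g-\Pi_{\mathcal C}((x-v)/z)$ is Lipschitz and strongly monotone, so it has exactly one zero. Projections satisfy $\langle\Delta i,\Delta u\rangle\ge\|\Delta i\|^2$. Substituting $z\Delta u=\Delta x-\Delta v$ and $\langle\Delta i,\Delta v\rangle=\|\Delta v\|_H^2$ gives (8). The two bounds follow from (8) and from $\mu_1\|\Delta v\|^2\le\langle\Delta i,\Delta v\rangle$. ∎

### Proof of Theorem 2

Write $\mu=\mu_1$, $c=1-z\ell$, and $\vartheta=\ell/(c\mu)$. By (6), both $c$ and $\vartheta$ lie in $(0,1)$.

*Step 1: Equilibrium.* The equilibria are the fixed points of

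$$x\mapsto zr(x)+A^{-1}\big(\Pi_{\mathcal C}(r(x))+i_g\big).$$

This map has Lipschitz constant at most $\ell(z+1/\mu)<1$, so $x^\star$ exists and is unique. A tilde will denote the deviation from equilibrium, with $\tilde r=r(x)-r(x^\star)$. Along a solution, $x,\dot x,v,i,u,\tilde r$ are locally Lipschitz in time. Relations between their derivatives hold almost everywhere.

*Step 2: Storage functions of the limiter.* The multiplier $\lambda=u-i$ is normal to $\mathcal C$ at $i$. The function $s\mapsto\langle\lambda(t),i(s)\rangle$ is therefore maximal at $s=t$, so $\langle\lambda,\dot{\tilde i}\rangle=0$. Monotonicity of the projection gives $\langle\dot u,\dot{\tilde i}\rangle\ge0$. Define

$$\mathcal A=\tfrac12\|\tilde i\|^2+\langle\lambda,\tilde i\rangle,\qquad \mathcal B=\tfrac12\|\tilde i\|^2-\langle\lambda^\star,\tilde i\rangle.$$

Both are at least $\frac12\|\tilde i\|^2$, and

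$$\mathcal A+\mathcal B=\langle\tilde u,\tilde i\rangle,\qquad\dot{\mathcal A}=\langle\dot u,\tilde i\rangle,\qquad\dot{\mathcal B}=\langle\tilde u,\dot{\tilde i}\rangle.$$

Since $x=v+zu$, the dynamics read $\tilde u+z\dot u=\tilde r-\dot v$. Pairing with $\mu\tilde i+\dot{\tilde i}$ yields

$$\mu(\mathcal A+\mathcal B)+\mu z\dot{\mathcal A}+\dot{\mathcal B}\le\langle\tilde r-\dot v,\ \mu\tilde i+\dot{\tilde i}\rangle. \tag{12}$$

*Step 3: Bounds on the right side.* Put

$$E=\mu^2\|\tilde x\|^2+\|\dot x\|^2,\qquad E_v=\mu^2\|\tilde v\|^2+\|\dot v\|^2.$$

The Lipschitz bound gives $\|\mu\tilde r-\dot{\tilde r}\|^2\le\ell^2E-\mu\frac{d}{dt}\|\tilde r\|^2$. By Young's inequality,

$$\begin{aligned}\langle\tilde r,\mu\tilde i+\dot{\tilde i}\rangle&=\tfrac d{dt}\langle\tilde r,\tilde i\rangle+\langle\mu\tilde r-\dot{\tilde r},\tilde i\rangle\\&\le\tfrac d{dt}\Big(\langle\tilde r,\tilde i\rangle-\tfrac1{2\vartheta}\|\tilde r\|^2\Big)+\tfrac{\vartheta\mu}2\big(\|\tilde i\|^2+c^2E\big).\end{aligned} \tag{13}$$

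Assumption 1 gives $\langle\dot v,\dot{\tilde i}\rangle\ge\mu\|\dot v\|^2$ and $\|\tilde i-\mu\tilde v\|^2\le\|\tilde i\|^2-\mu^2\|\tilde v\|^2$. Therefore

$$\begin{aligned}-\langle\dot v,\mu\tilde i+\dot{\tilde i}\rangle&\le-\mu\langle\dot v,\tilde i-\mu\tilde v\rangle-\mu\|\dot v\|^2-\tfrac{\mu^2}2\tfrac d{dt}\|\tilde v\|^2\\&\le\tfrac\mu2\big(\|\tilde i\|^2-E_v\big)-\tfrac{\mu^2}2\tfrac d{dt}\|\tilde v\|^2.\end{aligned} \tag{14}$$

Finally, $z\dot x=z\tilde r-\tilde x+\tilde v$ implies $\frac z2\frac d{dt}\|\tilde x\|^2\le-c\|\tilde x\|^2+\|\tilde x\|\|\tilde v\|$. Differentiating the same equation gives the same bound for $(\dot x,\dot v)$. By Young's inequality,

$$zc\dot E\le E_v-c^2E. \tag{15}$$

*Step 4: Lyapunov function.* Let $D=\mathcal A+\mathcal B+c^2E$ and

$$V=\Big[\mu z\mathcal A+\mathcal B+\tfrac{\mu zc}2E\Big]+\Big[\tfrac1{2\vartheta}\|\tilde r\|^2-\langle\tilde r,\tilde i\rangle+\tfrac{\mu^2}2\|\tilde v\|^2\Big].$$

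Combining (12)–(15) with $\|\tilde i\|^2\le\mathcal A+\mathcal B$ gives

$$\dot V\le-\tfrac12(1-\vartheta)\mu D.$$

The first bracket of $V$ is at most $(1+\mu z/c)D$. The second is at most $D$, because $\mu\|\tilde v\|\le\|\tilde i\|$ and $\|\tilde r\|^2\le\vartheta^2c^2E$. Also, $\mathcal B\ge\frac12\|\tilde i\|^2$ and $\vartheta<1$ give $V\ge\frac12\mu^3zc\|\tilde x\|^2$. Hence

$$\dot V\le-\frac{\mu c-\ell}{2(2c+\mu z)}V\le-\frac{\nu-\ell}4V.$$

By Lemma 1, $D=\langle\tilde u,\tilde i\rangle+c^2E$ is at most $\|\tilde x\|^2$ times a constant depending only on $\mu,z,\ell$. The exponential estimate follows.

*Step 5: Converse.* Take $r_k(x)=\ell'x$ with $0<\ell'\le\ell$. Without limits the system is affine. For Hermitian $A$, its eigenvalues are $\ell'-\mu_k/(1+z\mu_k)$. If $\ell>\nu$, choose $\ell'>\nu$ so that none of them vanishes. If $\ell<\nu$, choose $\ell'=\ell$. In both cases there is an equilibrium with leading eigenvalue $\ell'-\nu$, and sufficiently large limits are inactive near it. ∎

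### Proof of Lemma 2

Write $A=H^{1/2}(I+\mathrm jK)H^{1/2}$, where $K$ is Hermitian and $\|K\|\le\tan\phi$. Set

$$y=H^{1/2}\Delta v,\qquad w=H^{-1/2}G\Delta x,\qquad \xi=(I-H^{-1}G)\Delta x.$$

Then $\langle G\Delta x,\Delta v\rangle=\langle y,w\rangle$ and $\langle\Delta i,\Delta x-\xi\rangle=\langle y,(I-\mathrm jK)w\rangle$. Since $\langle\Delta i,\xi\rangle\le z\|\Delta i\|^2+\|\xi\|^2/(4z)$, inequality (8) implies

$$0\le\langle y,(I-\mathrm jK)w\rangle-\|y\|^2+\frac{\|\xi\|^2}{4z}.$$

Add $\cos\phi$ times this expression to $\langle y,w\rangle$ and maximize over $y$. Using $\langle w,\mathrm jKw\rangle=0$, we get

$$\langle y,w\rangle\le\frac{(1+\cos\phi)^2+\sin^2\phi}{4\cos\phi}\|w\|^2+\frac{\|\xi\|^2}{4z}\le\frac{1+\sec\phi}2\Big(\|w\|^2+\frac{\|\xi\|^2}{4z}\Big).$$

We compare the last bracket with $\|\Delta x\|_G^2$ in an eigenbasis of $H$. If $\mu_k\le1/(4z)$, both have weight $\mu_k$. Otherwise, with $t=1/(4z\mu_k)<1$, the bracket has weight $(t+(1-t)^2)/(4z)\le1/(4z)$. This proves (9).

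By (8), we also have $\mu_2\|\Pi_{\mathcal U}\Delta v\|^2\le\|\Delta v\|_H^2\le\|\Delta x\|^2/(4z)$, which proves (10). ∎

### Proof of Proposition 1

Suppose that a bounded solution has a limit point $x_0\notin\mathcal S$. Symmetry gives $F(0)=0$, so $x_0\ne0$.

*Step 1: A test form.* The Hermitian matrix $N=F(x_0)x_0^{\mathsf H}+x_0F(x_0)^{\mathsf H}$ is nonzero, since $N=0$ would force $F(x_0)\in\mathbb R\,\mathrm jx_0$. The function $f(x)=x^{\mathsf H}Nx$ is rotation invariant, and $df(F)=\operatorname{tr}N^2>0$ at $x_0$.

Choose a smooth, rotation-invariant function $\chi\ge0$ with $\chi(x_0)>0$ and compact support in $\{x\ne0:df(F)>0\}$. Let $\zeta=\chi\,df$. The solution has bounded speed and returns to every neighborhood of $x_0$ at arbitrarily late times. Hence

$$\int_0^T\zeta(\dot x)\,dt\to\infty\quad\text{as }T\to\infty. \tag{16}$$

Both $d\chi$ and $df$ annihilate $\mathrm jx$, and the support of $\chi$ avoids the origin. So $d\zeta=d\chi\wedge df$ satisfies

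$$|d\zeta_x(\xi_1,\xi_2)|\le C_0\|\mathrm jx\wedge\xi_1\wedge\xi_2\| \tag{17}$$

for some constant $C_0$. We now contradict (16).

*Step 2: Smooth vector fields.* Assume that $F$ is smooth, with flow $\varphi_t$ and Lipschitz constant $\Lambda$. By (11), the two largest eigenvalues of the symmetric part of $DF$ are at most $a$. Since $\mathcal U$ has real codimension two, the third is at most $-b$ by the Courant–Fischer theorem. The logarithmic growth rate of a three-dimensional volume is the trace of $DF$ compressed to its span. This trace is at most $-\beta$, where $\beta=b-2a>0$.

Symmetry gives $D\varphi_t(y)\,\mathrm jy=\mathrm j\varphi_t(y)$. With (17), this yields

$$|(\varphi_t^*d\zeta)_y(\xi_1,\xi_2)|\le C_0e^{-\beta t}\|\mathrm jy\wedge\xi_1\wedge\xi_2\|. \tag{18}$$

Let $\Gamma$ be the closed curve formed by $x([0,T])$ and the straight segment from $x(T)$ to $x(0)$. Stokes' theorem on a cone spanning $\Gamma$, together with (18), shows that $\oint_{\varphi_t\Gamma}\zeta\to0$ as $t\to\infty$.

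Now apply Stokes' theorem to the cylinder $(t,s)\mapsto\varphi_t(\Gamma(s))$. Since $\partial_t\varphi_t(y)=D\varphi_t(y)F(y)$, we obtain

$$\Big|\oint_\Gamma\zeta\Big|\le\frac{C_0}\beta\int\big\|\mathrm j\Gamma(s)\wedge F(\Gamma(s))\wedge\Gamma'(s)\big\|\,ds.$$

The integrand vanishes along the trajectory, where $\Gamma'=F(\Gamma)$. Only the segment contributes. If $\|x(0)\|,\|x(T)\|\le R$, it follows that

$$\Big|\int_0^T\zeta(\dot x)\,dt\Big|\le\frac{2C_0\Lambda R^3}\beta+2R\sup\|\zeta\|. \tag{19}$$

*Step 3: Lipschitz vector fields.* Convolve $F$ with smooth radial probability kernels of shrinking support. This preserves the symmetry, the Lipschitz constant, and (11). The resulting fields converge uniformly to $F$. Their solutions from $x(0)$ therefore converge, together with their derivatives, uniformly on $[0,T]$.

Step 2 used no property of $\zeta$ beyond smoothness, boundedness, and (17). So (19) holds for these solutions with the same $\zeta$ and with $R=1+\sup_t\|x(t)\|$. It passes to the limit for every $T$, contradicting (16). ∎

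### Proof of Theorem 3

Condition (7) implies $z\ell<1$ and $\mu_2>1/(4z)$. We have $zF(x)=zr(x)-x+v$. The voltage $v=A^{-1}i$ is bounded because $i\in\mathcal C$, and $\|r(x)\|\le\ell\|x\|$. Hence all solutions are bounded. By uniqueness in Lemma 1, $F$ commutes with rotations.

The condition number of $G$ is $m=\max\{1,1/(4z\mu_1)\}$. The Kantorovich inequality [14] gives

$$\|G\xi\|\,\|\xi\|\le\frac12\Big(\sqrt m+\frac1{\sqrt m}\Big)\|\xi\|_G^2\le\Big(1+\frac1{4\sqrt{z\mu_1}}\Big)\|\xi\|_G^2.$$

Combining this with (9) and $\|\Delta r\|\le\ell\|\Delta x\|$ yields $\langle G\Delta x,\Delta F\rangle\le a\|\Delta x\|_G^2$, where

$$2za=\sec\phi-1+2z\ell+\frac\ell2\sqrt{\frac z{\mu_1}}.$$

For $\Delta x\in\mathcal U$ we have $G\Delta x=\Delta x/(4z)$. Then (10) yields $\langle G\Delta x,\Delta F\rangle\le-b\|\Delta x\|_G^2$, where

$$zb=1-z\ell-\frac1{2\sqrt{z\mu_2}}.$$

Condition (7) is exactly $2a<b$. Proposition 1, applied in the coordinates $G^{1/2}x$, proves the first claim.

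For the second claim, no limit is active near the origin. So $F$ is continuously differentiable there, with Jacobian $J_0$, which is complex linear by symmetry. It inherits the two bounds above, so $e^{J_0t}$ contracts three-dimensional volumes.

Let $\xi_1$ be an eigenvector whose eigenvalue has positive real part. If $\xi_2$ were an eigenvector with eigenvalue on the imaginary axis, the volume of $\xi_1\wedge\mathrm j\xi_1\wedge\xi_2$ would grow. Hence the origin is hyperbolic and unstable. The states converging to it lie in countably many images of its local stable manifold under the Lipschitz maps $\varphi_{-k}$, $k\in\mathbb N$. They form a null set.

The origin is also isolated in $\mathcal S$. Otherwise, normalizing a sequence in $\mathcal S\setminus\{0\}$ that tends to zero would produce an eigenvalue of $J_0$ on the imaginary axis. Limit sets are compact and connected, so each one either equals $\{0\}$ or avoids the origin. ∎

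### Proof of Theorem 4

Rescaling currents and time reduces the claim to $z=1$. Put $g=1/\gamma$.

*Step 1: Network and invariant subspace.* Let

$$A=\gamma I-\tfrac14(\gamma-\varepsilon^2)\mathbf 1\mathbf 1^{\mathsf T}.$$

This is a complete graph on four buses with equal shunts $\varepsilon^2$. It has $\phi=0$, $\mu_1=\varepsilon^2$, and $\mu_2=\gamma$. Set all limits to $\varepsilon^2$.

For $k=1,2$, we take $r_{k+2}(x)=\overline{r_k(\overline x)}$. The real subspace $\mathcal X=\{x_3=\overline{x_1},\ x_4=\overline{x_2}\}$ is then invariant. On $\mathcal X$ we keep only the first two components. With $Q=\frac12\mathbf 1\mathbf 1^{\mathsf T}\in\mathbb R^{2\times2}$, the network equation becomes

$$\operatorname{Re}v=\big(\varepsilon^{-2}Q+g(I-Q)\big)\operatorname{Re}i,\qquad\operatorname{Im}v=g\operatorname{Im}i. \tag{20}$$

*Step 2: A saturated equilibrium.* Let $d=\sqrt{1-\varepsilon^2}+\mathrm j\varepsilon$, $h_1=2$, and $h_2=3$. Set $i_k^\star=\varepsilon^2d$ and $u_k^\star=h_ki_k^\star$. Define $v^\star$ by (20), and let $x^\star=v^\star+u^\star$. Then $x_k^\star=1+O(\varepsilon^2)$.

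Let $\chi$ be a smooth cutoff equal to one on $[0,2]$ and zero on $[3,\infty)$. For parameters $f_1,f_2\in\mathbb R$, define

$$r_k(x)=\chi(|x|)\Big(\frac{u_k^\star}{x_k^\star}+\mathrm j\varepsilon f_k\big(|x|-|x_k^\star|\big)\Big)x.$$

Then $x^\star$ is an equilibrium. Assumption 2 holds with $\ell=O(\varepsilon)$, uniformly for bounded $f$. Since $h_k>1$, the closed loop is smooth near $x^\star$.

*Step 3: Linearization.* The linearized limiter is $\Delta i_k=h_k^{-1}\langle\mathrm jd,\Delta u_k\rangle\,\mathrm jd$. Write $\Delta x=p+\mathrm j\varepsilon y$ and $\Delta i=\varepsilon\,\mathrm jd\,q$ with $p,y,q\in\mathbb R^2$. By (20),

$$\operatorname{Re}\Delta v=-\big(Q+g\varepsilon^2(I-Q)\big)q,\qquad\operatorname{Im}\Delta v=\varepsilon g\sqrt{1-\varepsilon^2}\,q.$$

In the coordinates $(p,y)$, the Jacobian extends smoothly to $\varepsilon=0$. With $c_k=h_k+g$, the limit system is

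$$\dot p=-p-Qq,\qquad\dot y=-y+gq+\operatorname{diag}(f)p,\qquad(\operatorname{diag}(c)+Q)q=y-p.$$

The difference $p_1-p_2$ contributes the eigenvalue $-1$. On the invariant subspace $p=p_0\mathbf 1$, the number $s-1$ is an eigenvalue exactly when

$$2sp_0+q_1+q_2=0,\qquad(c_ks-g)q_k=(s^2-s+f_k)p_0\quad(k=1,2)$$

has a nonzero solution. The determinant of these equations is the cubic

$$2s(c_1s-g)(c_2s-g)+(s^2-s+f_1)(c_2s-g)+(s^2-s+f_2)(c_1s-g).$$

Its roots sum to

$$\Sigma=\frac{(2g+1)(c_1+c_2)+2g}{2c_1c_2+c_1+c_2},$$

and $\Sigma<2$ because $g<c_k$.

The parameters enter the cubic only through $(c_2f_1+c_1f_2)s-g(f_1+f_2)$. Since $c_1\ne c_2$ and $g>0$, they can assign its two lowest coefficients freely. We can therefore choose $f=f(\tau)$, polynomial in $\tau$, so that the limit Jacobian has the eigenvalues

$$\tau\pm\mathrm j,\qquad\Sigma-3-2\tau,\qquad-1.$$

*Step 4: Hopf bifurcation.* By the implicit function theorem, for every small $\varepsilon>0$, a simple pair of nonreal eigenvalues crosses the imaginary axis with nonzero speed at some $\tau_\varepsilon$ near zero. The other two eigenvalues have negative real part. Under these conditions, the Hopf theorem [15] gives a nonconstant periodic orbit in $\mathcal X$ near $x^\star$, for some $\tau$ arbitrarily close to $\tau_\varepsilon$. Since $f(\tau)$ is bounded in terms of $\gamma$, we have $\ell\le C\varepsilon$.

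For $x\in\mathcal X\setminus\{0\}$, we have $F(x)\in\mathcal X$ and $\mathrm jx\notin\mathcal X$. Hence $\mathcal S\cap\mathcal X$ contains only equilibria, and the periodic orbit is disjoint from $\mathcal S$.

*Step 5: Removing the limiters.* Without limiters, $F(x)=r(x)-(I+A)^{-1}Ax$. Since $r$ is bounded, so are all solutions. The bounds (11) hold with $\mathcal U=\mathbf 1^\perp$, $a=\ell$, and $b=\gamma/(1+\gamma)-\ell$. For small $\varepsilon$ we have $b>2a$, so Proposition 1 applies. ∎
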